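# Minimax prediction of non-Gaussian spatio-temporal processes observed at temporally dependent locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random field is measured with error at $N$ locations at each of $T$ times. We wish to learn its optimal predictor, the conditional mean of the field given $m-1$ measurements. We assume that the field is stationary in time, with paths in a Hölder ball of order $\rho$ on $[0,1]^d$, and that the errors have a Gaussian component and an exponential moment. The $N$ locations move independently of one another, with a density bounded above and below. Let $m$ be fixed and $r=2\rho/d>1$, and let the locations and the field be 2-mixing with exponents $\alpha\ge0$ and $\beta>0$. We show that the minimax rate of the integrated squared error, in probability and up to logarithmic factors, is
$$(NT)^{-r/(1+r)}+T^{-\min(\beta,1)}+\min\{N^{-r}T^{-\alpha},\,(NT^{\alpha})^{-(1+r)/2}\}.$$
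The exponents do not involve $m$, and one estimator attains them without knowing $\alpha$ or $\beta$.

For independent uniform locations, any $\rho>0$ and $\beta\ne1$, we remove the logarithms. We also determine the minimax risk for all $m\le N$, up to constants in the exponential factors. For finite $\beta$ it has two transitions, at $m\asymp\log T$ and at $m\asymp(\log T)^{1+r}$.

**Keywords and phrases** Curse of dimensionality, metric entropy, minimax rate, 2-mixing, nonlinear prediction, spatio-temporal processes.

## 1 Introduction

Many spatial data sets consist of a few noisy measurements per period, taken at locations which change over time, sometimes only slowly. Johannes and Subba Rao (2006) describe such data by
$$Y_{t,i}=\Phi_t(U_{t,i})+V_{t,i},\qquad t=1,\dots,T,\quad i=1,\dots,N,\tag{1.1}$$
where the field $\Phi_t$ is stationary in time but not in space. We take its domain to be $\Omega=[0,1]^d$. For a time lag $s\ge0$ and $u=(u_0,\dots,u_{m-1})\in\Omega^m$, the optimal predictor is
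$$\psi(u,y_1,\dots,y_{m-1})=\mathbb E\big[\Phi_t(u_0)\,\big|\,\Phi_{t-s}(u_j)+V_j=y_j,\ 1\le j<m\big].\tag{1.2}$$

Johannes and Subba Rao estimate $\psi$ by smoothing in all of its $(d+1)m-1$ arguments. They obtain the usual nonparametric rate for that dimension under conditions which require 2-mixing exponents above two. For more persistent locations they give slower upper bounds (see also Johannes and Subba Rao (2007)). Two questions remain. The first, raised in their Remark 5.1, is whether this dimension can be avoided under realistic conditions. The second is what temporal dependence really costs. We answer both for fields with Hölder paths of order $\rho>d/2$, under the conditions of Section 2.

The closest minimax results concern the first two moments of independent fields. Put $r=2\rho/d$. For the mean function, Cai and Yuan (2011) found the rate $N^{-r}+T^{-1}$ for fixed locations and $(NT)^{-r/(1+r)}+T^{-1}$ for independent ones. Cai and Yuan (2010) observed that smooth paths give the covariance a tensor product smoothness, so that its doubled dimension costs at most a logarithm. Recent developments include Gupta and Sriperumbudur (2026), Terada and Yara (2026) and Yan and Yao (2026). For the nonlinear predictor and independent fields, Wakayama and Suzuki (2025) obtain an upper bound in dimension $d+1$. They assume that $\psi$ itself is Hölder continuous, with each measurement having influence of order $1/m$. We make no assumption on $\psi$.

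Section 2 contains the assumptions. In Section 3 we show that the joint densities of $m$ measurements have the same entropy exponent as a single Hölder function.

In Section 4 we define the estimator and give the main result, which is for fixed $m$. Up to logarithms, the two rates of Cai and Yuan hold for the entire nonlinear predictor, and we find the rate for all mixing exponents in between. When $N$ is bounded, the exponent for independent data is retained if and only if
$$\alpha\ge\frac{4\rho d}{(2\rho+d)^2}\qquad\text{and}\qquad\beta\ge\frac{2\rho}{2\rho+d}.\tag{1.3}$$
The threshold for the locations is below $1/2$, and it tends to zero as the field becomes smoother.

In Section 5 the locations are independent and uniform, and $m$ may grow, up to $m=N$. We find where the curse of dimensionality begins. We also find an earlier transition which is caused by temporal dependence alone. Section 6 gives an example. The proofs are collected in the Appendix.

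## 2 The model and the loss

Throughout, $2\le m\le N$, the lag $s$ is fixed and $T\ge2s+2$. The field, the locations and the errors are mutually independent. We write
$$\operatorname{mix}(X,X')=\sup_{A\in\sigma(X),\,A'\in\sigma(X')}|P(A\cap A')-P(A)P(A')|.$$
Fix $\rho>0$ and $B,C_0\ge1$. Let $\mathfrak G$ be the set of functions on $\Omega$ whose derivatives of order less than $\rho$ are bounded by $B$, and whose derivatives of order $\lceil\rho\rceil-1$ are Hölder with exponent $\rho+1-\lceil\rho\rceil$ and constant $B$. Put
$$F_t(u)=(\Phi_t(u_0),\Phi_{t-s}(u_1),\dots,\Phi_{t-s}(u_{m-1})).$$

**Assumption 2.1 (Field).** *The process $\{\Phi_t\}_t$ is strictly stationary with values in $\mathfrak G$. For some $\beta>0$, all $u,u'\in\Omega^m$ and all $t\ne\tau$,*
$$\operatorname{mix}(F_t(u),F_\tau(u'))\le C_0|t-\tau|^{-\beta}.$$
*The value $\beta=\infty$ means that the left side vanishes for $|t-\tau|>2s$.*

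**Assumption 2.2 (Errors).** *The errors are iid copies of $V=V'+V''$, where $V'$ is standard normal and independent of $V''$. The law of $V''$ is unknown, with $\mathbb EV''=0$ and $\mathbb Ee^{|V''|/B}\le2$.*

**Assumption 2.3 (Locations).** *The $N$ time series $\{U_{t,i}\}_t$, which we call sensors, are stationary and mutually independent. Their common marginal law $\mu$ is unknown and has a density with values in $[1/B,B]$. For some $\alpha\ge0$, $\operatorname{mix}(U_{t,i},U_{\tau,i})\le C_0|t-\tau|^{-\alpha}$ for all $i$ and $t\neq\tau$.*

**Remark 2.1.** As in Johannes and Subba Rao (2006), the mixing conditions concern only pairs of times. The value $\alpha=0$ includes fixed locations. We allow all exponents, and we impose no conditions on joint densities at different times. Our assumptions are stronger than theirs in requiring uniformly smooth paths, a Gaussian error component, light error tails and independent sensors. Gaussian errors with an unknown variance in a known compact subset of $(0,\infty)$ are covered after rescaling. □

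The loss of an estimator $\tilde\psi$ is $\mathcal L(\tilde\psi)=\int(\tilde\psi-\psi)^2$. The integral is over the law of the arguments in (1.2) when $u\sim\mu^m$. Thus $\mathcal L$ is the excess mean squared prediction error on an independent copy of the process. We use the notation
$$r=\frac{2\rho}d,\quad\gamma=\frac r{1+r},\quad k=m^{1/(1+r)},\quad\beta_1=\min(\beta,1),\quad\beta_2=\frac\beta{1+\max(\beta,1)},$$
with $\beta_2=1$ if $\beta=\infty$. Positive constants $c,C$ may depend on $d,\rho,B,s,\alpha,\beta,C_0$. They depend on $m$ only where $m$ is said to be fixed. In all lower bounds we suppose that $C_0$ exceeds a constant depending only on $s,\alpha,\beta$.

## 3 The entropy of the joint densities

The results of this section do not involve time. Given the locations $u$, the vector $F_t(u)$ plus errors has a density $p^\circ(y|u)$ on $\mathbb R^m$. It belongs to the class $\mathcal P$ of all densities
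$$p(y|u)=\int q(y_0-f(u_0))\prod_{j=1}^{m-1}q(y_j-\tilde f(u_j))\;G(df,d\tilde f),\tag{3.1}$$
where $G$ is any law on $\mathfrak G^2$ and $q$ is any error density allowed by Assumption 2.2. We use the Hellinger distance
$$H^2(p,p')=\iint(\sqrt p-\sqrt{p'})^2\,dy\,\mu^m(du).$$
Let $\operatorname{Ent}(\varepsilon,A)$ be the logarithm of the least number of closed $\varepsilon$-balls which cover $A$.

Taking a convex hull can increase the entropy exponent of a set (cf. Carl, Kyrezi, and Pajor (1999)). The following proposition shows that this does not happen for the sets which arise here.

**Proposition 3.1.** *There are constants $R,C$, depending only on $\rho$ and $d$, with the following property. Let $k\ge1$ be arbitrary, let $E_0,E_1,\dots$ be subspaces of a complex Banach space $E$ with $1\le\dim E_l\le k2^{dl}$, and put*
$$K=\Big\{\sum_{l\ge0}x_l:\ x_l\in E_l,\ \|x_l\|\le2^{-\rho l}\Big\}.$$
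*If $\Gamma$ maps the open ball of radius $R$ in $E$ holomorphically into the unit ball of a complex $L^4$ space, then $\operatorname{Ent}(\varepsilon,\overline{\operatorname{conv}}\,\Gamma(K))\le e^{Ck}\varepsilon^{-d/\rho}$ for all $\varepsilon>0$.*

The proof expands $\Gamma$ over dyadic blocks. This idea was used for Kolmogorov widths by Cohen and DeVore (2016); see also Li and Zhang (2026). We combine it with Maurey's sampling argument (Pisier (1981)).

**Theorem 3.2.** *If $\mu$ is uniform, then in the distance $H$, for all $m$ and $0<\varepsilon\le1$,*
$$\operatorname{Ent}(\varepsilon,\mathcal P)\le e^{Ck}\varepsilon^{-d/\rho},\qquad k=m^{d/(2\rho+d)}.$$

## 4 Estimating the optimal predictor

### 4.1 The estimator

Choose $m$ disjoint groups $I_0,\dots,I_{m-1}$ of $N'=\lfloor N/m\rfloor$ sensors each. For $s<t\le T$ and $\mathbf i\in I_0\times\dots\times I_{m-1}$ let
$$U_{t,\mathbf i}=(U_{t,i_0},U_{t-s,i_1},\dots,U_{t-s,i_{m-1}}),$$
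and define $Y_{t,\mathbf i}$ likewise. We write $\operatorname{avg}$ for the average over all $(t,\mathbf i)$.

Let $\mathcal N\subset\mathcal P$ be a smallest $(NT)^{-\gamma/2}$-net, with $H$ computed for uniform $\mu$. Theorem 3.2 gives
$$\log|\mathcal N|\le e^{Ck}(NT)^{1-\gamma}.\tag{4.1}$$
Following the construction of Baraud and Birgé (2018), put
$$\Lambda_{p,p'}=\frac{\sqrt{p'}-\sqrt p}{\sqrt{p'}+\sqrt p},\qquad S(p,p')=\operatorname{avg}\Lambda_{p,p'}(U_{t,\mathbf i},Y_{t,\mathbf i}),\qquad\hat p\in\arg\min_{p\in\mathcal N}\max_{p'\in\mathcal N}S(p,p').$$
The estimator $\hat\psi$ is the conditional mean of $y_0$ given $(u,y_1,\dots,y_{m-1})$ under $\hat p$. It uses $\rho$ and $B$, but not $\alpha$, $\beta$, $\mu$ or the error law.

### 4.2 Sampling properties

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold, $\rho>d/2$ and $m$ is fixed. Define*
$$\mathfrak r=(NT)^{-\gamma}+T^{-\beta_1}+\min\{N^{-r}T^{-\alpha},\,(NT^\alpha)^{-(1+r)/2}\}.\tag{4.2}$$

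*(i) We have $P\{\mathcal L(\hat\psi)>C(\log NT)^C\,\mathfrak r\}\le C/\log NT$.*

*(ii) For every estimator $\tilde\psi$ there is a model satisfying the assumptions in which $P\{\mathcal L(\tilde\psi)\ge c\,\mathfrak r\}\ge c$.*

For bounded $N$ we have $\mathfrak r\asymp T^{-\min\{\gamma,\,\beta,\,\alpha(1+r)/2\}}$, which gives (1.3).

**Remark 4.1 (The cost of slow sensors).** Let
$$n=NT^\alpha,\qquad v=\min(N^{-1},n^{-1/2}).\tag{4.3}$$
The last term of (4.2) equals $v^{r-1}/n$. The mixing condition permits about $1/(nv^2)$ regions of volume $v$ to be missed by every sensor, and each missed region costs $v^{1+r}$. When $N<T^\alpha$, the worst case is a single hole. When $N>T^\alpha$, it consists of many holes of volume $1/N$. In both cases the cost is of smaller order than $n^{-\gamma}$, the value obtained by treating $n$ as an effective sample size. □

## 5 Prediction from a growing number of measurements

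Let $r_m=m^{-\gamma}$ if $s=0$, and $r_m=1$ if $s\ge1$. A risk of order $r_m$ can be attained without using the sample (1.1) at all. For $a>0$ define
$$\mathfrak R_a=\min\Big\{r_m,\ e^{ak}(NT)^{-\gamma}+\min\big(e^{am}T^{-\beta_1},\,e^{ak}T^{-\beta_2}\big)\Big\}.$$

**Theorem 5.1.** *Let the locations be iid uniform, $\rho>0$ and $\beta\ne1$. Let $\mathfrak R^*=\inf_{\tilde\psi}\sup\mathbb E\mathcal L(\tilde\psi)$, where the supremum is over Assumptions 2.1 and 2.2. Then*
$$c\,\mathfrak R_c\le\mathfrak R^*\le C\,\mathfrak R_C,$$
*with constants which do not depend on $m$, $N$ or $T$.*

Comparing the terms gives the following regimes.

**Corollary 5.2.** *Under the conditions of Theorem 5.1, as $T\to\infty$:*

*(i) if $m$ is fixed, then $\mathfrak R^*\asymp(NT)^{-\gamma}+T^{-\beta_1}$, and the same holds up to a factor $T^{o(1)}$ if $m=o(\log T)$;*

*(ii) if $\log T\ll m\ll(\log T)^{1+r}$, then $\mathfrak R^*=T^{o(1)}\{(NT)^{-\gamma}+T^{-\beta_2}\}$;*

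*(iii) if $m\ge C(\log T)^{1+r}$, then $\mathfrak R^*\asymp r_m$.*

**Remark 5.1.** The lower bounds explain both transitions. With $m\gg\log T$ measurements, the optimal predictor can recognise states of the field whose probability is polynomially small in $T$. A mixing condition says little about such states, and so $\beta_1$ falls to $\beta_2$. The predictor can also distinguish $e^{ck}$ states from one another. Once this number is much larger than $T$, most states never occur in the sample. □

## 6 An example

Take $d=\rho=2$. For $m=7$, the value used in the house price analysis of Johannes and Subba Rao (2006), $\psi$ has 20 arguments. Smoothing a twice differentiable function in that dimension gives the squared error $T^{-1/6}$. For bounded $N$, Theorem 4.1 gives $T^{-\min(2/3,\,\beta,\,3\alpha/2)}$ up to logarithms. The exponent $2/3$ therefore needs only $\alpha\ge4/9$ and $\beta\ge2/3$.

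Now let the locations be iid uniform, with $\beta=4/5$, $s=0$ and $N=m$. The minimax risk is $T^{-2/3+o(1)}$ for $m\ll\log T$. It is $T^{-2/5+o(1)}$ for $\log T\ll m\ll(\log T)^3$, and it is of order $m^{-2/3}$ for $m\gg(\log T)^3$.

## 7 Concluding remarks

Under our assumptions, smoothness of the paths is enough to remove the dimension $(d+1)m-1$ from the rate. No isotropy or index structure is needed.

Several questions are not settled here. Theorem 4.1 leaves a logarithmic gap and does not cover $\rho\le d/2$. We treat growing $m$ only for independent uniform locations and $\beta\ne1$, and the constants in the exponentials of Theorem 5.1 are not matched. The bound on the paths excludes exactly Gaussian fields. Finally, $\hat\psi$ searches a very large net, and it would be useful to have a practical estimator with the same properties.

## A Appendix: Proofs

### A.1 Proofs for Section 3

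**Proof of Proposition 3.1.** Put $\kappa=d/\rho$ and $\theta=\min(1,\kappa/12)$. Choose $\eta\in(0,\rho)$ so small that
$$\eta':=\kappa(\rho-\eta)-(1-\theta)(d+\eta)>0.$$
Choose $\lambda\in(0,1)$ with $4\lambda^\kappa\le1/2$, and take $R>1+2\lambda^{-1}\sum_l2^{-\eta l}$.

*Step 1: expansion.* Split the Taylor series of $\Gamma(\sum_lx_l)$ according to the degree of homogeneity in each $x_l$. Every nonzero multi-index of degrees can be written uniquely as $\nu+1_L$ with $L\ge\max\operatorname{supp}\nu$, where $1_L$ is a unit vector and $\nu=0$ is allowed. Denote the corresponding polynomial by $\Gamma_{\nu,L}$. Cauchy's estimate with radii $\lambda^{-1}2^{-\eta l}+\mathbb I\{l=L\}$ gives, for $\|x_l\|\le2^{-\rho l}$,
$$\|\Gamma_{\nu,L}(x)\|\le a:=2^{-\rho L}b_\nu,\qquad b_\nu=\prod_l\big(\lambda2^{-(\rho-\eta)l}\big)^{\nu_l}.$$
These bounds are summable. The series represents $\Gamma$ when finitely many $x_l$ are nonzero, and hence on $K$ by continuity. It therefore suffices to cover $\sum_{\nu,L}A_{\nu,L}$, where $A_{\nu,L}$ is the convex hull of these values of $\Gamma_{\nu,L}$.

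*Step 2: one term.* Let $n_l=\dim E_l$, $D_\nu=\prod_l\binom{n_l+\nu_l-1}{\nu_l}$ and $j=|\nu|+1$. Suppose $\varepsilon\le a$. Counting monomials shows that $A_{\nu,L}$ spans at most $n_LD_\nu$ complex dimensions. Its entropy is thus at most $2k2^{dL}D_\nu\log(3a/\varepsilon)$.

For a second bound, use the norm $\max_{l\le L}2^{\rho l}\|x_l\|$. By homogeneity, $\Gamma_{\nu,L}$ is bounded by $3a$ on the ball of radius $1+1/j$. By Cauchy's estimate it is $3ja$-Lipschitz on the unit ball. Its range therefore has an $\varepsilon/2$-net of log cardinality at most $Ck2^{dL}\log(Cja/\varepsilon)$. Since $L^4$ has type 2, random sampling approximates any convex combination of net points, to within $\varepsilon/2$, by an average of $\lceil C(a/\varepsilon)^2\rceil$ of them. Together the two bounds give
$$\operatorname{Ent}(\varepsilon,A_{\nu,L})\le Ck2^{dL}\min\{D_\nu,(a/\varepsilon)^2\}\log(Cja/\varepsilon)\le Ckj\,2^{dL}D_\nu^{1-\theta}(a/\varepsilon)^{3\theta}.\tag{A.1}$$

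*Step 3: the sum over $L$.* Let $J$ be the largest integer with $2^{-\rho J}b_\nu\ge\varepsilon$. Replace the terms with $L>J$ by zero, and cover those with $L\le J$ to accuracy $\varepsilon2^{-\rho(J-L)}$. The total error is at most $C\varepsilon$. Because $6\theta\rho\le d/2$, the bounds (A.1) sum to at most $CkjD_\nu^{1-\theta}2^{dJ}$. Hence
$$\operatorname{Ent}\Big(\varepsilon,\sum_LA_{\nu,L}\Big)\le W_\nu\,\varepsilon^{-\kappa},\qquad W_\nu=Ck(|\nu|+1)D_\nu^{1-\theta}b_\nu^\kappa.$$

*Step 4: the sum over $\nu$.* Put $z_l=2^{-1-(d+\eta)l}$. The binomial series gives
$$D_\nu\le\prod_lz_l^{-\nu_l}(1-z_l)^{-n_l}\le e^{Ck}\prod_lz_l^{-\nu_l}.$$
Using $|\nu|+1\le2^{|\nu|}$, we obtain $W_\nu\le e^{Ck}\prod_l(2^{-1-\eta'l})^{\nu_l}$. Summing geometric series shows that $\Sigma:=\sum_\nu W_\nu^{1/(1+\kappa)}\le e^{Ck}$. Now cover the $\nu$th set to accuracy $\varepsilon W_\nu^{1/(1+\kappa)}/\Sigma$. The errors sum to $\varepsilon$, and the entropies sum to at most $\Sigma^{1+\kappa}\varepsilon^{-\kappa}$. □

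**Proof of Theorem 3.2.** First let $q$ be standard normal. Put $\delta=k^{-\rho/d}$, so that $m\delta^2=k$. The entropy of $\mathfrak G$ in the supremum norm is at most $C\delta^{-d/\rho}$ (van der Vaart and Wellner (1996), Theorem 2.7.1). We can therefore partition $\mathfrak G^2$ into $M\le e^{Ck}$ cells of diameter at most $\delta$.

Fix a point in a cell, and let $g$ be the difference between another point of the cell and this one. Write $g_j$ for its first component at $u_0$ if $j=0$, and for its second component at $u_j$ if $j\ge1$. The likelihood ratio of the two points is
$$\Gamma(g)=\exp\sum_j(g_jz_j-g_j^2/2),$$
where the residuals $z_j$ are standard normal under the fixed point. As a map from pairs of bounded complex functions into $L^4$, $\Gamma$ is entire. Gaussian integration gives
$$\|\Gamma(g)\|_4\le e^{3m\|g\|_\infty^2/2},\qquad\text{and, for real }g,\qquad\|1/\Gamma(g)\|_2\le e^{3m\|g\|_\infty^2/2}.$$

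Let $2^{dl_0}\asymp k$. Telescoping the piecewise Taylor polynomials of $g$ on dyadic cubes of side $2^{-l_0-l}$ gives $g=\sum_{l\ge0}x_l$. Here $\|x_l\|_\infty\le C\delta2^{-\rho l}$, and $x_l$ lies in a fixed space of dimension at most $Ck2^{dl}$. On the ball of radius $RC\delta$ we have $\|\Gamma\|_4\le e^{Ck}$. After rescaling, Proposition 3.1 shows that the likelihood ratios $Q$ of mixtures over the cell have $L^4$-entropy at most $e^{Ck}\varepsilon^{-d/\rho}$. By convexity $\|1/Q\|_2\le e^{Ck}$. Hence
$$\mathbb E(\sqrt Q-\sqrt{Q'})^2\le\|Q-Q'\|_4^2\,\|1/Q\|_2\le e^{Ck}\|Q-Q'\|_4^2,$$
and an entropy bound of the same form holds for $H$.

A general mixture has the form $\sum_aw_ap_a$, with one $p_a$ for each cell. We have
$$H\Big(\sum_aw_ap_a,\sum_aw'_ap'_a\Big)\le|\sqrt w-\sqrt{w'}|+\max_aH(p_a,p'_a).$$
The entropy is therefore at most $M\log(C/\varepsilon)+Me^{Ck}\varepsilon^{-d/\rho}$.

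Adding $V''$ to each measurement does not increase $H$, so this bound holds for every fixed $q$. Changing $q$ to $q'$ moves (3.1) by a squared distance of at most $m\|q-q'\|_1$. Normal location mixtures with mixing law on $[-C\log(1/\varepsilon),C\log(1/\varepsilon)]$ have $L^1$-entropy $O(\log^3(1/\varepsilon))$ (Ghosal and van der Vaart (2001), Theorem 3.1). By truncation of $V''$, the same holds for our error densities. The unknown $q$ thus adds at most $C\log^3(Cm/\varepsilon)$, which is absorbed in the stated bound. □

### A.2 Preliminary lemmas

We use the following inequality (Dehling and Philipp (1982), Lemma 2.2). If $X,X'$ take values in a separable Hilbert space, with $|X|\le a$ and $|X'|\le a'$, then
$$|\mathbb E\langle X,X'\rangle-\langle\mathbb EX,\mathbb EX'\rangle|\le15aa'\operatorname{mix}(X,X').\tag{A.2}$$
Put $\tilde\Lambda=\Lambda+\Lambda^2/32$. Part (i) below is a version of the inequalities of Baraud and Birgé (2018).

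**Lemma A.1.** *(i) Let $p,p',p''$ be positive densities with respect to any measure, and let $\Lambda=\Lambda_{p,p'}$. Put $h=\|\sqrt{p'}-\sqrt p\|_2$ and $h_0=\|\sqrt{p''}-\sqrt p\|_2$. Then*
$$\int\Lambda^2p''\le2h^2+2h_0^2,\qquad\int\tilde\Lambda p''\le-h^2/16+10h_0^2.$$
*(ii) We have $\mathcal L(\hat\psi)\le CH^2(p^\circ,\hat p)$.*

**Proof.** (i) The first bound follows from $\int\Lambda^2p\le h^2$ and $|\Lambda|\le1$. Let $b=(\sqrt p+\sqrt{p'})/2$. Then $\sqrt p=b(1-\Lambda)$ and $\int b^2\Lambda=0$. Therefore
$$\int\Lambda p=\int b^2(\Lambda^3-2\Lambda^2)\le-h^2/4.$$
Expanding $p''=\{\sqrt p+(\sqrt{p''}-\sqrt p)\}^2$ gives
$$\int\Lambda p''\le-h^2/4+2hh_0+h_0^2\le-h^2/8+9h_0^2.$$
Adding $1/32$ times the first bound gives the second.

(ii) Let $x=(u,y_1,\dots,y_{m-1})$. Let $h_x$ be the Hellinger distance between the two conditional laws of $y_0$ given $x$. Both have second moment at most $B^2+\mathbb EV^2$. By the Cauchy–Schwarz inequality their means differ by at most $Ch_x$. Replacing the $x$-marginal of $\hat p$ by that of $p^\circ$ moves $\hat p$ by at most $H(p^\circ,\hat p)$. The triangle inequality then gives $\mathbb E_{p^\circ}h_x^2\le4H^2(p^\circ,\hat p)$. □

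The next lemma conditions on the latent fields, as is done in compound decision theory (cf. Jiang and Zhang (2009)).

**Lemma A.2.** *Let $\mathcal F$ be generated by the fields and the locations. If the locations are iid, it may instead be generated by the fields alone. Let $p^*\in\mathcal N$ be $\mathcal F$-measurable, and put*
$$\tilde S(p)=\operatorname{avg}\mathbb E[\tilde\Lambda_{p^*,p}(U_{t,\mathbf i},Y_{t,\mathbf i})\,|\,\mathcal F].$$
*There is a random variable $Z\ge0$ with $\mathbb EZ\le e^{Ck}(NT)^{-\gamma}$ such that, for every $c>0$,*
$$cH^2(p^*,\hat p)\le2Z+2\max_{p\in\mathcal N}\{\tilde S(p)+cH^2(p^*,p)\}.$$

**Proof.** Let $Z=\max_p\{S(p^*,p)-\tilde S(p)\}$, which is nonnegative because $p=p^*$ is allowed. By cyclic shifts, partition $I_0\times\dots\times I_{m-1}$ into families of $N'$ disjoint tuples. Within a family, each observation is used at most once as $t$ varies. Its $n_0=(T-s)N'\ge NT/(4m)$ terms are therefore independent given $\mathcal F$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, within each family, and Jensen's inequality across families. This gives
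$$\mathbb E\exp\big[n_0\{S(p^*,p)-\tilde S(p)\}/32\big]\le1.$$
Thus $\mathbb EZ\le32\log|\mathcal N|/n_0$, and (4.1) applies.

Let $Z'=\max_p\{S(p^*,p)+cH^2(p^*,p)\}$. The definition of $\hat p$ gives $S(\hat p,p^*)\le Z'$. Since $S$ is antisymmetric,
$$cH^2(p^*,\hat p)\le Z'+S(\hat p,p^*)\le2Z',$$
and the claim follows. □

### A.3 Proof of Theorem 4.1(i)

Here $m$ is fixed, and $\lesssim$ denotes an inequality up to a factor $C(\log NT)^C$. We may assume that $\alpha\le1/2$. Indeed, Assumption 2.3 remains true when $\alpha$ is decreased, and for $\alpha=1/2$ the last term of (4.2) is at most $(NT)^{-(1+r)/4}\le(NT)^{-\gamma}$. We use $n$ and $v$ from (4.3), and note that $n^{-r}\le v^{r-1}/n$.

Let $\bar\rho=\lfloor\rho\rfloor+1$. Let $\mathcal V_l$ be the space of piecewise polynomials of degree less than $\bar\rho$ on the dyadic cubes of side $2^{-l}$. Let $P_l$ be the $L^2(\mu)$-projection onto $\mathcal V_l$, and put $P_{-1}=0$. The kernel of $P_l$ is bounded by $C2^{dl}$, and it vanishes unless its arguments lie in the same cube. For $\mathbf l\in\mathbb N_0^m$ put
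$$|\mathbf l|=\sum_jl_j,\qquad\Delta_{\mathbf l}=\bigotimes_j(P_{l_j}-P_{l_j-1}).$$
This is the hyperbolic cross decomposition (cf. Dũng, Temlyakov, and Ullrich (2018)).

We apply these operators to functions $g:\Omega^m\to L^2(dy)$, and write $\|g\|^2=\int|g|^2d\mu^m$. Call $g$ *regular* if it is continuous and
$$\|\Delta_{\mathbf l}g\|_\infty\le C2^{-\rho|\mathbf l|}\quad\text{for all }\mathbf l.$$
In that case $g=\sum_{\mathbf l}\Delta_{\mathbf l}g$ uniformly.

**Lemma A.3.** *The functions $\sqrt p$ and $\tilde\Lambda_{p,p'}\sqrt{p''}$ are regular, uniformly over $p,p',p''\in\mathcal P$.*

**Proof.** We have $q(z)\ge ce^{-(|z|+C)^2/2}$ and $\mathbb E[e^{V'^2/4}|V=z]\le C/q(z)$. The ratio $q^{(i)}(z)/q(z)$ is the conditional mean of a polynomial of degree $i$ in $V'$. It follows that
$$|q^{(i)}(z)|\le C_i(1+|z|)^iq(z).\tag{A.3}$$
By extension and convolution with a smooth kernel of order $\bar\rho$, each $f\in\mathfrak G$ is the uniform limit of smooth functions $f_l$. With $f_{-1}=0$, they satisfy
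$$\|\partial^a(f_l-f_{l-1})\|_\infty\le C2^{l(|a|-\rho)},\qquad|a|\le\bar\rho.$$

Consider $g=\tilde\Lambda_{p,p'}\sqrt{p''}$. The proof for $\sqrt p$ is the same without the first factor. In the $j$th factor of each of the three mixtures (3.1), replace the path by its approximation of level $k_j$. Take the backward difference in each $k_j\ge1$, and call the result $g_{\mathbf k}$. Then $g=\sum_{\mathbf k}g_{\mathbf k}$. Interpolating linearly between the two levels, with parameters $\theta_j\in[0,1]$, writes $g_{\mathbf k}$ as the integral of a mixed derivative in these $\theta_j$.

Use the variables $2^{k_j}u_j$. Consider a derivative of order at most $\bar\rho$ in each of them and at most one in each $\theta_j$. By (A.3), this derivative of a mixture, divided by the mixture, is at most $C(1+|y|)^C$ times a factor $2^{-\rho k_j}$ for each $\theta_j$ involved. By the chain rule, the same bound holds for the derivatives of its logarithm.

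Now $\Lambda_{p,p'}=\tanh\{(\log p'-\log p)/4\}$. Hence $g$ is a function of the three logarithms whose derivatives of any fixed order are at most $C\sqrt{p''}$. The chain rule and the moment bound on $V$ give
$$\sup_u\big|\partial^{a_0}_{u_0}\cdots\partial^{a_{m-1}}_{u_{m-1}}g_{\mathbf k}(u)\big|_{L^2(dy)}\le C\prod_j2^{k_j(|a_j|-\rho)},\qquad|a_j|\le\bar\rho.$$
Taylor's theorem in each variable with $l_j>k_j$ then yields
$$\|\Delta_{\mathbf l}g_{\mathbf k}\|_\infty\le C\prod_j2^{-\rho k_j}\min\{1,2^{-\bar\rho(l_j-k_j)}\}.$$
Since $\bar\rho>\rho$, the sum over $\mathbf k$ is at most $C2^{-\rho|\mathbf l|}$. □

Let $p_t(y|u)$ be the density of $F_t(u)$ plus errors, given the fields. Define
$$\zeta_t(u)=\frac{p_t(\cdot|u)-p^\circ(\cdot|u)}{\sqrt{p^\circ(\cdot|u)}},\qquad\mathcal M(g)=\operatorname{avg}\langle g(U_{t,\mathbf i}),\zeta_t(U_{t,\mathbf i})\rangle.$$
In this functional the two mixing exponents add.

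**Lemma A.4.** *There are $\xi,\xi'\ge0$ with $\mathbb E(\xi^2+\xi')\lesssim\mathfrak r$ such that $\mathcal M(g)\le\xi\|g\|+\xi'$ for all regular $g$.*

**Proof.** For the standard normal density $\varphi$ on $\mathbb R^m$,
$$\int\frac{\varphi(y-x)^2}{\varphi(y-x')}\,dy=e^{|x-x'|^2}.\tag{A.4}$$
By joint convexity of the $\chi^2$-divergence, it follows that $|\zeta_t(u)|^2\le e^{4mB^2}$. Also $\zeta_t(u)$ is a centred function of $F_t(u)$. With $h=1+|t-\tau|$, (A.2) gives
$$|\mathbb E\langle\zeta_t(u),\zeta_\tau(u')\rangle|\le Ch^{-\beta}.$$
If $\beta=\infty$, we use this bound with $\beta=2$.

Apply (A.2) also to the vector of indicators of the cubes of level $l$. It shows that one sensor occupies the same cube at times $t$ and $\tau$ with probability at most $C(2^{-dl}+h^{-\alpha})$. For two different sensors the probability is at most $C2^{-dl}$.

Let $\xi_{\mathbf l}$ be the norm of $\mathcal M$ on $\bigotimes_j\mathcal V_{l_j}\otimes L^2(dy)$. Its square is the double average of the product projection kernel multiplied by $\langle\zeta_t,\zeta_\tau\rangle$. Take expectations first over the fields and then over the independent groups of sensors. With $n_1=NT^{\min(\alpha+\beta,1)}$, we obtain
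$$\mathbb E\xi_{\mathbf l}^2\le\frac CT\sum_{h=1}^Th^{-\beta}\prod_j\Big(1+\frac{2^{dl_j}}{Nh^\alpha}\Big)\lesssim T^{-\beta_1}+\frac{2^{d|\mathbf l|}}{n_1}.$$
Choose $L_1$ with $2^{dL_1}\asymp n_1^{1-\gamma}$, and put
$$\xi=\sum_{|\mathbf l|\le L_1}\xi_{\mathbf l},\qquad\xi'=C\sum_{|\mathbf l|>L_1}2^{-\rho|\mathbf l|}\xi_{\mathbf l}.$$
The bound on $\mathcal M(g)$ follows by expanding $g$. Since $\rho>d/2$, we have $\mathbb E(\xi^2+\xi')\lesssim T^{-\beta_1}+n_1^{-\gamma}$. If $\alpha+\beta\ge1$, then $n_1=NT$. Otherwise
$$n_1^{-\gamma}=(T^{-\beta})^\gamma(n^{-r})^{1-\gamma}\le T^{-\beta}+n^{-r}\le\mathfrak r.\qquad\square$$

Let $\hat\mu$ be the empirical measure of the tuples $U_{t,\mathbf i}$. The following lemma bounds how much of a regular function the sensors can miss.

**Lemma A.5.** *There are an event $\mathcal E$ with $P(\mathcal E^c)\le C/\log NT$, and a variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim v^{r-1}/n$, such that on $\mathcal E$*
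$$\int|g|^2d\hat\mu\ge c\|g\|^2-\Xi\qquad\text{for all regular }g.$$

**Proof.** *Step 1: the empirical measure.* Let $\mathcal V'_l$ be defined like $\mathcal V_l$, with degree less than $2\bar\rho$. Let $\chi_{\mathbf k}$ be the norm of the functional $\hat\mu-\mu^m$ on $\bigotimes_j\mathcal V'_{k_j}\subset L^2(\mu^m)$.

Let $\Psi_j$ be the vector of an orthonormal basis of $\mathcal V'_{k_j}$. Then $|\Psi_j|^2\le C2^{dk_j}$, and $\bar\Psi_j=\int\Psi_jd\mu$ has norm one. Write $\bar\Psi_j+D_{t,j}$ for the average of $\Psi_j$ over group $j$, at time $t$ if $j=0$ and at time $t-s$ otherwise. Then $\chi_{\mathbf k}$ is the norm of the time average of
$$\bigotimes_j(\bar\Psi_j+D_{t,j})-\bigotimes_j\bar\Psi_j.$$
The processes $\{D_{t,j}\}_t$ are independent over $j$, and (A.2) gives
$$|\mathbb E\langle D_{t,j},D_{\tau,j}\rangle|\le C2^{dk_j}N^{-1}(1+|t-\tau|)^{-\alpha}.$$
Expanding the product over nonempty sets $J$ of coordinates, and using $2\alpha\le1$, we find
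$$\mathbb E\chi_{\mathbf k}^2\le C\sum_{J\ne\emptyset}\frac1T\sum_{h=1}^T\prod_{j\in J}\frac{2^{dk_j}}{Nh^\alpha}\lesssim\frac{2^{d\max_jk_j}}n+\frac{2^{d|\mathbf k|}}{n^2}.$$
Let $L$ be the largest integer with $2^{dL}\le n$. Writing $\vee$ for the coordinatewise maximum, we conclude that
$$\mathbb E\chi_{\mathbf l\vee\mathbf l'}^2\lesssim2^{d|\mathbf l'|}/n\qquad\text{for }|\mathbf l|\le|\mathbf l'|\le L.\tag{A.5}$$
Put $g^{\mathbf l}=\Delta_{\mathbf l}g$. The scalar function $\langle g^{\mathbf l},g^{\mathbf l'}\rangle$ lies in the space which defines $\chi_{\mathbf l\vee\mathbf l'}$. Hence
$$\Big|\int\langle g^{\mathbf l},g^{\mathbf l'}\rangle\,d(\hat\mu-\mu^m)\Big|\le\chi_{\mathbf l\vee\mathbf l'}\,\|g^{\mathbf l}\|\,\|g^{\mathbf l'}\|_\infty.\tag{A.6}$$

*Step 2: coarse levels.* Let $L_0\le L$ be the largest integer with $2^{dL_0}\le v^{-1}(\log NT)^{-A}$, where $A$ is a large constant. Put $g^c=\sum_{|\mathbf l|\le L_0}g^{\mathbf l}$. Let $\mathcal E$ be the event that
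$$\int|g^c|^2d\hat\mu\ge2^{-m}\|g^c\|^2\quad\text{for all }g.$$
This is trivial if $L_0<0$, so suppose $L_0\ge0$.

If $v=n^{-1/2}$, insert $\|g^{\mathbf l'}\|_\infty\le C2^{dL_0/2}\|g^{\mathbf l'}\|$ into (A.6). The number of pairs of levels is $\lesssim1$. By (A.5), the largest relative error of the quadratic form has second moment $\lesssim2^{2dL_0}/n\le(\log NT)^{-2A}$. Markov's inequality gives the bound on $P(\mathcal E^c)$ when $A$ is large.

If $v=1/N$, consider the empirical Gram matrix of $\mathcal V_{L_0}$ for one group at one time. In an orthonormal basis of functions supported on single cubes, it is block diagonal with blocks of bounded size. Each entry averages $N'$ independent variables, whose bounds and variances are at most $C2^{dL_0}$. By Bernstein's inequality, all these matrices are at least half the identity, except with probability $CNT\exp\{-c(\log NT)^A\}$. Taking their tensor product over the groups and averaging over time gives $\mathcal E$.

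*Step 3: fine levels.* Let $\bar g=\sum_{|\mathbf l|\le L}g^{\mathbf l}$. Expand $\int|\bar g|^2d\hat\mu$. Use $\mathcal E$ for the pairs of coarse levels, and orthogonality together with (A.6) for all other pairs. This gives
$$\int|\bar g|^2d\hat\mu\ge2^{-m}\|\bar g\|^2-\Theta\|\bar g\|,\qquad\Theta=C\sum_{|\mathbf l|\le|\mathbf l'|,\ L_0<|\mathbf l'|\le L}2^{-\rho|\mathbf l'|}\chi_{\mathbf l\vee\mathbf l'}.$$
By (A.5) and $2\rho>d$,
$$\mathbb E\Theta^2\lesssim2^{-(2\rho-d)L_0}/n\lesssim v^{r-1}/n.$$
Finally, $\Theta\|\bar g\|\le2^{-m-1}\|\bar g\|^2+C\Theta^2$, and $\|g-\bar g\|_\infty^2\lesssim n^{-r}\le v^{r-1}/n$. □

**Proof of Theorem 4.1(i).** Choose a nonrandom $p^*\in\mathcal N$ with $H^2(p^*,p^\circ)\le C(NT)^{-\gamma}$. This is possible because $\mu$ has a bounded density. Put $g_p=\sqrt p-\sqrt{p^*}$, so that $\|g_p\|=H(p^*,p)$.

In Lemma A.2, condition on the fields and the locations. Write $p_t=p^\circ+(p_t-p^\circ)$, and apply Lemma A.1(i) at each $u$. This gives
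$$\tilde S(p)\le-\frac1{16}\int|g_p|^2d\hat\mu+10\int|g_{p^\circ}|^2d\hat\mu+\mathcal M\big(\tilde\Lambda_{p^*,p}\sqrt{p^\circ}\big).$$
The same lemma gives $\|\tilde\Lambda_{p^*,p}\sqrt{p^\circ}\|\le C(\|g_p\|+\|g_{p^\circ}\|)$. By Lemmas A.3–A.5 we have, on $\mathcal E$, for a small $c$ and all $p\in\mathcal N$,
$$\tilde S(p)+c\|g_p\|^2\le C\Big(\Xi+\xi^2+\xi'+\|g_{p^\circ}\|^2+\int|g_{p^\circ}|^2d\hat\mu\Big).$$
The right side has expectation $\lesssim\mathfrak r$. Lemmas A.2 and A.1(ii) give $\mathbb E[\mathcal L(\hat\psi)\mathbb I_{\mathcal E}]\lesssim\mathfrak r$, and Markov's inequality completes the proof. □

### A.4 Proof of the upper bound in Theorem 5.1

If $s\ge1$, the zero predictor has loss at most $B^2$. If $s=0$, fit the field to the $m-1$ arguments of $\psi$ by truncated piecewise polynomial least squares. This has mean squared error at most $Cm^{-\gamma}$, uniformly over $\mathfrak G$ (Györfi et al. (2002), Theorem 11.3). By orthogonality, its mean squared distance from $\psi$ is no larger. This gives the bound $Cr_m$.

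For $\hat\psi$, apply Lemma A.2 given the fields alone. Let $\bar p\in\mathcal P$ be the average of $p_t$ over $s<t\le T$, and let $p^*$ be a nearest point of $\mathcal N$. Then $\tilde S(p)=\iint\tilde\Lambda_{p^*,p}\,\bar p$. Lemmas A.1(i) and A.2 give
$$\mathbb EH^2(\bar p,\hat p)\le e^{Ck}(NT)^{-\gamma}.$$
In view of Lemma A.1(ii), it remains to prove that
$$\mathbb EH^2(\bar p,p^\circ)\le\min(e^{Cm}T^{-\beta_1},\,e^{Ck}T^{-\beta_2}).\tag{A.7}$$

We may take $V''=0$, since adding it does not increase $H$. Fix $u$. Using the cover in the proof of Theorem 3.2, partition the range of $F_t(u)$ into at most $e^{Ck}$ Borel cells of squared Euclidean diameter at most $k$. For a cell of probability $w>0$, put
$$X_t=\mathbb I\{F_t(u)\in\text{cell}\}\,\varphi(\cdot-F_t(u)),\qquad\pi=\mathbb EX_t.$$
By (A.4) and convexity, the squared norm of $X_t$ in $L^2(dy/\pi)$ is at most $e^k/w$. Also $X_t$ vanishes with probability $1-w$. By (A.2) and the Cauchy–Schwarz inequality, its covariance at lag $h\ge1$ is at most $Ce^k\min(w,h^{-\beta})/w$, and its variance is at most $e^k$. The time average $\bar X$ therefore satisfies
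$$\mathbb E\int(\sqrt{\bar X}-\sqrt\pi)^2\le\min\Big\{2w,\ \frac{Ce^k}{wT}\sum_{h=1}^T\min(w,h^{-\beta})\Big\}.$$
The sum is at most $CT^{1-\beta}$ if $\beta<1$, and at most $Cw^{1-1/\beta}$ if $1<\beta\le\infty$. In both cases the minimum is at most $Ce^kT^{-\beta_2}$.

Squared Hellinger distance is subadditive over sums of measures. Summing over the cells and integrating over $u$ gives the second bound in (A.7). The first follows from the same calculation with a single cell, for which $w=1$ and the squared diameter is at most $4mB^2$. □

### A.5 Proofs of the lower bounds

We take $V''=0$ and $\mu$ uniform. A *bump* on a cube of side $h$ is a fixed smooth function, rescaled to have support inside the cube and height $ch^\rho$. For small $c$, signed sums of bumps on disjoint equal cubes belong to $\mathfrak G/3$.

The unknown parameters $\omega$ below are independent uniform signs. We use the standard two-point bound: if the two laws associated with a sign have Kullback divergence at most $C$, its expected posterior variance is at least $c$ (cf. Tsybakov (2009), Chapter 2).

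A *refresh chain* of duration $\ell\ge1$ is a stationary Markov chain which, at each step, redraws its state with probability $1/\ell$ and otherwise keeps it. Its transition operator multiplies centred functions by $1-1/\ell$. To check mixing conditions we use $\ell^{-a}e^{-j/\ell}\le C_aj^{-a}$.

**(a) Slow sensors.** Let $K=\lceil1/(nv^2)\rceil$, so that $K\le N$ and $K\asymp1/(nv^2)$. Take disjoint cubes $Q_1,\dots,Q_K$ of volume $v'\asymp v$, with $v'\le v/8$. Let $\Phi_t\equiv\sum_j\omega_jb_j$, where $b_j$ is a bump on $Q_j$.

Give each sensor an independent refresh chain of duration $T$. It takes each value $j\in\{1,\dots,K\}$ with probability $1/(8N)$, and the value $0$ otherwise. Given the chain, the locations are independent. In state $j\ge1$ the location is, with probability $8Nv'$, uniform on $Q_j$. In all other cases it is uniform outside $\bigcup_jQ_j$. The marginal law is then uniform on $\Omega$.

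The conditional probability of an event for $U_{t,i}$ differs from its value in state $0$ by at most $8Nv'$. Its variance is thus at most $8NKv'^2\le T^{-\alpha}$. The mixing coefficient at lag $j$ is at most $T^{-\alpha}e^{-j/T}$, so Assumption 2.3 holds.

Each chain makes at most two draws on average during the sample. Hence $Q_j$ is visited with probability at most $1/4$. It contains one of the arguments $u_1,\dots,u_{m-1}$ with probability at most $1/8$. Otherwise there is no information about $\omega_j$. The Bayes risk on $\{u_0\in\bigcup_jQ_j\}$ is therefore at least
$$cKv^{1+r}\asymp v^{r-1}/n.\tag{A.8}$$

**(b) Recognisable states.** From now on the locations are iid. Split $\Omega$ into a left and a right half, and fix a small $\eta_0\le1/4$. We need functions $f_0=0,f_1,\dots,f_M\in2\mathfrak G/3$, supported on the left half. We also need a classifier $\hat a$, using those of $m-1$ measurements which fall in that half, with
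$$P_{f_a}(\hat a\ne a)\le\eta_0\quad(a\ge1),\qquad P_{f_0}(\hat a\ne0)\le w_0.\tag{A.9}$$
This is always possible with $M=w_0=1$ and $\hat a\equiv1$.

For $m\ge m_0$ it is possible with $w_0=e^{-c_1m}$ and any $M\le M_*=\lfloor e^{c_1k}\rfloor$. To see this, let $f_a$ be a common bump of fixed size plus, on a disjoint region, a signed sum of about $k$ bumps of side $\asymp k^{-1/d}$. The Varshamov–Gilbert bound gives $e^{ck}$ choices with $\|f_a-f_{a'}\|_2^2\ge ck/m$, and $\|f_a\|_2^2\ge c$. The Hellinger affinity of two experiments is at most $\exp(-cm\|f_a-f_{a'}\|_2^2)$. Maximum likelihood therefore has error at most $Me^{-ck}$ under $f_a$, and at most $Me^{-cm}$ under $f_0$. Now choose $c_1$ small and $m_0$ large. For $m<m_0$ put $M_*=w_0=1$.

**(c) The smoothing term.** Let $a_t$ be iid uniform on $\{1,\dots,M\}$, and put
$$\Phi_t=f_{a_t}+\vartheta_{a_{t-s}},\qquad\vartheta_a=\sum_j\omega_{a,j}b_j,$$
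where the bumps $b_j$ have side $h$ and tile the right half. The process $F_t$ is $2s$-dependent, so Assumption 2.1 holds.

Restrict the loss to $u_0$ in the right half. Let $a_*$ be the label $a_{t-s}$ in the independent copy. The value to be predicted is $\vartheta_{a_*}(u_0)$. Comparison with $\vartheta_{\hat a}(u_0)$, where $\vartheta_0=0$, shows that $\psi$ has prediction error at most $C\eta_0h^{2\rho}$.

Reveal all labels to the estimator. Let $\nu$ be the number of measurements, in the sample or among the arguments of $\psi$, whose field contains $\vartheta_{a_*}$. Changing one sign $\omega_{a_*,j}$ gives Kullback divergence at most $C\nu h^{2\rho+d}$. Suppose that $P(\nu\le\nu_0)\ge1/2$, and take $h^{2\rho+d}\asymp1/(1+\nu_0)$. Every estimator then has Bayes prediction error at least $ch^{2\rho}$, where $c$ does not depend on $\eta_0$. For small $\eta_0$, its Bayes excess error is at least $c(1+\nu_0)^{-\gamma}$.

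If $M\ge4T$, we can take $\nu_0=m$ when $s=0$ and $\nu_0=0$ when $s\ge1$. If $M\le T$, Markov's inequality allows $\nu_0=2(NT/M+m)\le4NT/M$. The Bayes risk is thus at least
$$cr_m\quad\text{if }M\ge4T,\qquad c\{M/(NT)\}^\gamma\quad\text{if }M\le T.\tag{A.10}$$

**(d) Dependence of the field.** Let $M\le T$, $w_0\le w\le1$ and $\varepsilon\le1/2$. We shall construct stationary processes $(a_t,\sigma_t)$ with
$$P(a_t=a)=w/M,\qquad\mathbb E[\sigma_t|a_t=a]=\varepsilon\omega_a,\qquad1\le a\le M.$$
Here $\sigma_t=\pm1$ if $a_t\ge1$, and otherwise $a_t=\sigma_t=0$. After certain latent variables are revealed, the $\omega_a$ will be independent under the posterior, with expected variances at least $c$. Put
$$\Phi_t=f_{a_t}+\sigma_{t-s}b,$$
where $b$ is a bump on a cube $Q$ in the right half, of volume between $c/m$ and $1/(2m)$.

Let $\mathcal A$ be the event that none of $u_1,\dots,u_{m-1}$ lies in $Q$. On $\mathcal A$, for $u_0\in Q$,
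$$\psi=\varepsilon b(u_0)\sum_{a\ge1}\pi_a\omega_a,$$
where $\pi_a$ is the conditional probability that $a_*=a$ given the arguments. On $\mathcal A$, neither $\pi_a$ nor the law of the arguments depends on $\omega$. By (A.9),
$$\mathbb E[\pi_{\hat a};\,\mathcal A,\ \hat a\ge1]=P(\mathcal A,\ \hat a=a_*\ge1)\ge w/4,\qquad P(\hat a\ge1)\le2w.$$
The Cauchy–Schwarz inequality gives $\mathbb E[\sum_{a\ge1}\pi_a^2;\mathcal A]\ge w/32$. The Bayes risk on $\mathcal A\cap\{u_0\in Q\}$ is therefore at least
$$cm^{-1-r}w\varepsilon^2.\tag{A.11}$$
It remains to construct the processes. Since $F_t$ depends only on the states at times $t$, $t-s$ and $t-2s$, we check mixing at lags $2s+j$ with $j\ge1$.

*The case $\beta\ge1$.* Let $(a_t,\sigma_t)$ be a refresh chain of duration $\ell$, where
$$\ell=\min\{w_0^{-1/\beta},(T/M)^{1/(1+\beta)}\},\qquad w=\ell^{-\beta},\qquad\varepsilon^2=\frac{M\ell}{4wT}.$$
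For $\beta=\infty$ take $\ell=w=1$. A $[0,1]$-valued function of the state has variance at most $w$. By the Markov property, the mixing coefficient is at most $w(1-1/\ell)^j$, as required.

Reveal all draws of the chain during the sample, with their times. The expected number with label $a$ is at most $3wT/(M\ell)\le\varepsilon^{-2}$. Each contributes Kullback divergence at most $C\varepsilon^2$ for $\omega_a$, and carries no information about the other signs. This gives the stated posterior properties, and
$$4w\varepsilon^2=\min\{w_0^{-1/\beta}M/T,\ (M/T)^{\beta_2}\}.\tag{A.12}$$

*The case $\beta<1$.* Put $x=(M/T)^\beta$, $w=\max(w_0,\sqrt x)$ and $\varepsilon^2=x/(4w^2)$. Let the $a_t$ be iid. Let $z_{t,a}\in\{\pm1\}$ be $M$ independent refresh chains of duration $T$, with means $\omega_a/2$. Given the labels and the chains, let the $\sigma_t$ be independent, with mean $2\varepsilon z_{t,a_t}$ when $a_t\ge1$.

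Given the chains, $F_t$ and $F_{t+2s+j}$ are independent. Changing one chain changes the conditional probability of an event for $F_t$ by at most $6w\varepsilon/M$. By the Efron–Stein inequality, this conditional probability has variance at most $Cw^2\varepsilon^2/M\le CT^{-\beta}$. The transition operator of the product chain has norm $1-1/T$ on centred functions. The mixing coefficient is therefore at most $CT^{-\beta}e^{-j/T}$, as required.

Reveal all draws of the chains during the sample, with their times. Each chain makes at most three on average, which gives the stated posterior properties. In this case
$$4w\varepsilon^2=\min\{w_0^{-1}(M/T)^{\beta},\ (M/T)^{\beta_2}\}.\tag{A.13}$$

**Proof of the lower bound in Theorem 5.1.** If $M_*\ge4T$, use the first bound in (A.10). Otherwise take $M=\min(M_*,T)\ge M_*/4$, and use the second bound in (A.10) together with (A.11)–(A.13). For all $m$ we have $M\ge ce^{c_1k}$ and $w_0^{-1}\ge ce^{c_1m}$. Since $m=k^{1+r}$, the factor $m^{-1-r}$ is absorbed by decreasing the constant in the exponent. The larger of two lower bounds is at least half their sum, so $\mathfrak R^*\ge c\,\mathfrak R_c$. □

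**Proof of Theorem 4.1(ii).** Take $M=w_0=1$. For fixed $m$, the bounds (A.8) and (A.10)–(A.13) give the three terms of $\mathfrak r$ as lower bounds for Bayes risks. Each risk is restricted to a set of arguments on which $|\psi|$ has a known bound. This bound is $Cv^{r/2}$ in (a), $Ch^\rho$ in (c) and $C\varepsilon$ in (d).

Truncate $\tilde\psi$ at that bound, which does not increase the restricted loss. The restricted loss is then always at most $C$ times the corresponding term, while its mean is at least $c$ times that term. It therefore exceeds a constant multiple of the term with probability bounded away from zero. Choosing the largest of the three terms completes the proof. □
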